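# The Price of a Non-Expansive Predictor: Sharp Linearity Bounds for SIGReg World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Arnez and Gomez-Villa (2026) bound the rollout error of a SIGReg world model by a term that grows like $L_P^{2H}$, where $L_P$ is the predictor's Lipschitz constant and $H$ the horizon. They propose spectral normalisation to remove this growth. We determine what that remedy costs.

Suppose the $d$-dimensional embeddings and $k$-dimensional actions are standard Gaussian, and some $(1+\delta)$-Lipschitz predictor has sub-Gaussian error of scale $\delta$. We prove that a *linear* predictor then has mean squared error $O(\delta^2d+\delta\min(k,d))$, with an absolute constant. Examples attain this order for all $d\ge2$, $k\ge0$ and $\delta\le1$. The known spectral argument gives only $O(\delta d)$.

In a well-specified model with noise variance $\sigma^2$, the largest free energy that nonlinearity can save a non-expansive predictor is therefore of order $\sigma^2d+\min(k,d)$ nats per step. Without actions, we also show that the predictor lies within $O(\delta r\ln d)$ of a linear map at every point of the ball of radius $r\ge\sqrt d$, and that the logarithm is necessary. We assume neither injectivity nor a lower Lipschitz bound.

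## 1 Introduction

A world model built on a Joint-Embedding Predictive Architecture (JEPA) consists of an encoder and a latent predictor. The SIGReg regulariser (Balestriero and LeCun, 2025) constrains the encoder by driving its embeddings towards a standard Gaussian. Spectral normalisation (Miyato et al., 2018) constrains the predictor by preventing it from increasing distances.

The active-inference account of Arnez and Gomez-Villa (2026), which we call the source paper, uses both. Gaussian embeddings underlie its identification of the training loss with a free energy. Spectral normalisation is offered as a way to control the factor $L_P^{2H}$ in its Theorem 2 during free rollout. The two constraints are treated as separate design choices.

**The problem: the two constraints interact.** An accurate predictor must carry a Gaussian cloud to another of the same size. If it cannot expand anywhere, it has little room to contract, so it should be nearly rigid. The Gaussian Poincaré inequality confirms this with a square-root loss: if a non-expansive predictor has error $\delta$ per coordinate, then a linear one has error $O(\sqrt\delta)$. That estimate allows an unbounded ratio between the two errors. We ask whether nonlinear predictors can exploit this gap, particularly in high dimension.

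**Contributions.**

1. *A sharp linearity theorem (Theorem 1).* The worst-case linear prediction error is of order $\delta^2d+\delta\min(k,d)$. The square-root loss occurs once per action coordinate and disappears when there are no actions.
2. *Its cost in free energy and horizon (Theorem 2, Corollary 1).* We find the largest possible benefit of nonlinearity under spectral normalisation. We also give an optimal-order lower bound on how far an accurate predictor's Lipschitz constant must exceed one.
3. *A guarantee at every state (Theorem 3).* Without actions, the distributional hypotheses force the predictor to nearly preserve all distances in a ball.

**What the bounds buy.** With few actions, a non-expansive predictor can be accurate only if the encoder has already linearised the dynamics to a comparable accuracy. No choice of predictor architecture avoids this requirement.

**A caveat.** We measure the predictor's error by an exponential moment. This covers bounded errors and the source paper's Gaussian dynamics noise, but it is stronger than a mean-square bound. Section 5.1 states what remains open.

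**Organisation.** Section 2 discusses earlier work, and Section 3 records three standard facts. Section 4 states the results and Section 5 their limits. Every proof sketched in Section 4 is given in full in Appendix A.

## 2 Related Work

**Gaussian JEPAs.** LeWorldModel (Maes et al., 2026) trains an action-conditioned world model with SIGReg. Klindt et al. (2026) show that optimal Gaussian-constrained *encoders* are linear in the latent state of an Ornstein–Uhlenbeck world. Nicollier et al. (2026) give spectral recovery bounds for other latent geometries. Our results concern the predictor and assume nothing about how observations are generated.

**Lipschitz dynamics models.** Asadi et al. (2018) bound compounding model error through Lipschitz constants. Anil et al. (2019) show that norm-constrained networks lose expressivity with common activation functions, and they repair this by changing the activation. The obstruction proved here applies to all Lipschitz functions.

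**Stability of Gaussian inequalities.** The closest estimate we know says that a function with Poincaré deficit $\delta$ is within squared distance $O(\delta)$ of an affine function. It is used in the stability theory of Caffarelli's theorem and the Bakry–Émery theorem (De Philippis and Figalli, 2017; Courtade and Fathi, 2020, proof of Lemma 2.2). Proposition 1 is this estimate in our setting. Theorem 1 improves it by a factor of order $\delta+k/d$ when that quantity is small.

**Geometric rigidity.** Exact rigidity of volume-preserving non-expansive maps is classical; see Burago and Ivanov (2010). John (1961) and Friesecke et al. (2002) give quantitative rigidity from two-sided control of distortion, with constants that depend on the dimension. Buchholz and Schölkopf (2024) apply such estimates to representation learning. For two-sided almost-isometries of a ball, the sharp uniform estimate contains a factor $\ln d$ (Matoušková, 2002; Kalton, 2003). Our hypotheses are one-sided, and Theorem 1 allows unequal dimensions and random transitions.

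**Borrowed ingredients.** Our three-point test is a Gaussian form of the Blum–Luby–Rubinfeld (1993) linearity test; compare Khot and Moshkovitz (2013). Logarithmic spirals appear in the work of John and Matoušková. Hyvärinen and Pajunen (1999) use radius-dependent rotations as measure-preserving maps. The step that produces $\ln d$ in Theorem 3 adapts Kalton's argument. The main new ingredient is Proposition 2.

## 3 Background

**Notation.** We write $\gamma_n=\mathcal N(0,I_n)$, $|\cdot|$ for the Euclidean norm, and $\mathbb B_r$ for the closed centred ball of radius $r$. The latent dimension is $d\ge1$ and the action dimension is $k\ge0$. Put $n=d+k$ and $k_d=\min(k,d)$. The letter $C$ denotes an absolute constant.

**Fact 1 (Hermite expansion; Bogachev, 1998).** Every $g\in L^2(\gamma_n;\mathbb R^d)$ is an orthogonal sum $\sum_{l\ge0}g_l$ of Hermite components, with $g_0$ constant and $g_1$ linear. If $X,X'\sim\gamma_n$ are jointly Gaussian with cross-covariance $\rho I_n$, then
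$$\mathbb E\langle g(X),g(X')\rangle=\sum_l\rho^l\|g_l\|^2 .$$
If $g$ is Lipschitz, then $\mathbb E\|\nabla g(X)\|_F^2=\sum_l l\|g_l\|^2$.

**Fact 2 (Donsker–Varadhan inequality; Dupuis and Ellis, 1997).** For probability measures $\mathbb P,\mathbb Q$ and measurable $f$ bounded below,
$$\mathbb E_{\mathbb Q}f\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^f .$$

**Fact 3 (Borsuk's theorem; Deimling, 1985).** Let $F,F^o:\mathbb B_r\to\mathbb R^d$ be continuous, with $\mathbb B_r\subset\mathbb R^d$ and $F^o$ odd. If $|F-F^o|<|F^o|$ on the boundary, then $F$ has a zero. Indeed, $F$ has the same degree as $F^o$, and that degree is odd.

## 4 Method: From Gaussian Marginals to Linear Dynamics

### 4.1 Linear prediction error and the Poincaré baseline

**Definition 1 (Enforced transition).** A transition is a random pair $(X,Y)\in\mathbb R^n\times\mathbb R^d$, where $X=(Z_t,A_t)$ is the current embedding and action, and $Y=Z_{t+1}$. It is *enforced* if $X\sim\gamma_n$ and $Y\sim\gamma_d$. It is *$\delta$-approximately enforced* if, as measures,
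$$\mathrm{law}(X)\le e^{\delta d}\gamma_n,\qquad \mathrm{law}(Y)\ge e^{-\delta d}\gamma_d .$$

Enforcement is the source paper's hypothesis, normalised to unit variance, together with independent Gaussian exploration. The joint law of $(X,Y)$ is otherwise arbitrary. For an enforced transition, put
$$\mathcal L_{\rm lin}=\min_{B\in\mathbb R^{d\times n}}\mathbb E|Y-BX|^2,\qquad \nu=\sqrt{\mathcal L_{\rm lin}/d}.$$

The minimiser is $B_*=\mathbb E[YX^\top]$. Its singular values $s_i$ lie in $[0,1]$ by Cauchy–Schwarz, and $\mathcal L_{\rm lin}=\sum_i(1-s_i^2)\le d$. Replacing every $s_i$ by one gives a matrix with orthonormal rows and error $2\sum_i(1-s_i)\le2\mathcal L_{\rm lin}$.

**Definition 2 ($\delta$-predictor).** A map $P:\mathbb R^n\to\mathbb R^d$ has *error scale at most $\delta$* if
$$\mathbb E\exp\big(|Y-P(X)|^2/\delta^2\big)\le e^d. \tag{1}$$
It is a *$\delta$-predictor* if it is also $(1+\delta)$-Lipschitz.

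Condition (1) holds if $|Y-P(X)|\le\delta\sqrt d$ almost surely. It also holds if $Y-P(X)\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma\le\delta/2$. By Jensen's inequality it implies $\mathbb E|Y-P(X)|^2\le\delta^2d$.

**Proposition 1 (Known baseline).** If an enforced transition has a $\delta$-predictor with $\delta\le1$, then $\mathcal L_{\rm lin}\le9\delta d$.

*Proof.* The total variance of $P(X)$ is at least $(1-\delta)^2d$, and $\|\nabla P\|_F^2\le(1+\delta)^2d$. By Fact 1,
$$\sum_{l\ge2}\|P_l\|^2\le\sum_{l\ge1}(l-1)\|P_l\|^2\le4\delta d .$$
The best affine predictor is linear because $X$ and $Y$ are centred. Hence $\sqrt{\mathcal L_{\rm lin}}\le\delta\sqrt d+2\sqrt{\delta d}\le3\sqrt{\delta d}$. ∎

### 4.2 The linearity theorem

For a $\delta$-predictor $P$, define
$$\epsilon=4\delta,\qquad q(x,y)=(1+\epsilon)|x|^2-|y|^2+\frac4\delta|y-P(x)|^2. \tag{2}$$
The next result says that inputs which average to zero have outputs which nearly do so.

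**Proposition 2 (Barycentre inequality).** Let $0<\delta\le1/4$, and let $P$ be a $\delta$-predictor for a $\delta$-approximately enforced transition. Take finitely many points $(x_i,y_i)\in\mathbb R^n\times\mathbb R^d$ and weights $c_i\ge0$ with $\sum_ic_i=1$ and $\sum_ic_ix_i=0$. Then
$$\Big|\sum_ic_iy_i\Big|^2\le5\epsilon\Big(\sum_ic_i\,q(x_i,y_i)+21\epsilon d+9k\Big). \tag{3}$$

*Proof sketch.* Reweight the transition so that $Y\sim\mathcal N(\theta,4I_d)$. An entropy comparison bounds the mean of $q$ by one third of the deficit $|\theta|^2-(1+\epsilon)|\mathbb EX|^2$, plus small terms. The Lipschitz condition between the reweightings at $\theta$ and $-\theta$ bounds their total deficit by their total mean of $q$. Since $1/3<1$, both quantities are small. Comparing the given points with the reweighted law in the worst direction $\theta$ proves (3). ∎

**Theorem 1 (Sharp linearity).**

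1. If an enforced transition has a $\delta$-predictor, where $\delta>0$, then
$$\mathcal L_{\rm lin}\le7360\,\delta^2d+880\,\delta k_d .$$
2. For all $d\ge2$, $k\ge0$ and $0<\delta\le1$, there is a $(1+\delta)$-Lipschitz map $T:\mathbb R^n\to\mathbb R^d$ such that $(X,T(X))$ is enforced and
$$\mathcal L_{\rm lin}\ge\tfrac1{34}\,(\delta^2d+\delta k_d).$$

*Proof sketch.* Apply (3) to three standard Gaussian inputs that sum to zero. By Fact 1, the expected left side is at least $\mathcal L_{\rm lin}/4$. The mean of $q$ is $O(\epsilon d+k)$, and (3) multiplies it by a second factor of $\epsilon$. For part 2, planar spirals attain the first term, and adding $\sqrt\delta\,|a_j|$ to latent coordinates attains the second. ∎

In particular, let $k=0$ and let a 1-Lipschitz predictor have error scale at most $\delta$. Then some orthogonal matrix has root-mean-square error at most $C\delta$ per coordinate.

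**Remark 1 (The role of the action model).** Our Lipschitz constant is joint in state and action, which is what spectral normalisation bounds for a network with input $(z,a)$. Clipped or squashed Gaussian actions are covered by composing $P$ with the 1-Lipschitz squashing map. The source paper's $L_P$ concerns the state alone, and the two constants agree when $k=0$.

There is also a version for $L_P$ and arbitrary behaviour policies. Suppose $Z_t,Z_{t+1}\sim\gamma_d$, condition (1) holds, and $L_P\le1+\delta$. Suppose also that $|P(z,a)-P(z,a_0)|\le D$ for all $z$ and all admissible $a$, where $a_0$ is a fixed action. By convexity, $P(\cdot,a_0)$ has error scale at most $\delta+D/\sqrt d$. The case $k=0$ then gives a linear predictor with mean squared error at most $C(\delta^2d+D^2)$.

### 4.3 The free-energy value of nonlinearity

In the source paper's generative model,
$$Y=P(X)+\sigma G,\qquad G\sim\gamma_d\text{ independent of }X. \tag{4}$$
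The predictor enters its free energy through the squared error divided by $2\sigma^2$. At a fixed encoder and fixed $\sigma$, using $P$ in place of the best linear predictor saves
$$\mathcal G=\frac{\mathcal L_{\rm lin}-\sigma^2d}{2\sigma^2}$$
nats per step. For a 1-Lipschitz $P$, the Poincaré argument gives $\mathcal G=O(d)$.

**Theorem 2 (Free-energy gain).** Let $d\ge2$ and $0<\sigma^2\le1/2$. Over enforced transitions of the form (4) with $P$ 1-Lipschitz,
$$\tfrac1{544}(\sigma^2d+k_d)\le\sup\mathcal G\le3680\,(\sigma^2d+k_d).$$

*Proof.* Put $\rho=\sqrt{1-\sigma^2}$ and $\delta=1/\rho-1$, so that $\sigma^2/2\le\delta\le\sigma^2$. Dividing characteristic functions in (4) shows that $Y\sim\gamma_d$ exactly when $T=P/\rho$ maps $\gamma_n$ to $\gamma_d$. Also, $P$ is 1-Lipschitz exactly when $T$ is $(1+\delta)$-Lipschitz. By independence of $G$,
$$\mathcal G=\frac{\rho^2}{2\sigma^2}\min_B\mathbb E|T(X)-BX|^2 .$$
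Apply both parts of Theorem 1 to $(X,T(X))$, using $1/2\le\rho^2\le1$. ∎

Once $\sigma^2\le k_d/d$, the order of the possible gain is thus set by the number of action coordinates.

### 4.4 Multi-step planning

**Corollary 1 (The compounding factor).** Consider an enforced transition with $\nu>0$ and $k\le\nu d$.

1. Every predictor with error scale at most $\nu/1000$ has Lipschitz constant $L>1+\nu/1000$. Hence $L^{2H}\ge e^{\nu H/1000}$.
2. Suppose each step of a trajectory has the law of this transition. The $H$-step rollout of $B_*$, from the true initial state and with the true actions, has root-mean-square error at most $\nu H$ per coordinate.

*Proof.* If part 1 failed, Theorem 1 with $\delta=\nu/1000$ would give $\nu^2d\le(0.00736+0.88)\nu^2d$, which is false. For part 2, $\|B_*\|_{\rm op}\le1$, so each step adds at most $\nu\sqrt d$ to the $L^2$ norm of the rollout error. ∎

The factor $L^{2H}$ therefore stays bounded only for $H=O(1/\nu)$, which is the time scale on which a linear rollout is already accurate. The order of $L-1$ is optimal: the spiral of Appendix A.3 has an exact predictor with $L\le1+6\nu$.

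### 4.5 From average error to every state

A planner may visit states that are rare in the data. The next theorem covers them, and it tolerates density errors that are exponentially large in $d$.

**Theorem 3 (Uniform rigidity).** Let $k=0$, $0<\delta\le1/400$ and $r\ge\sqrt d$. Let $P$ be a $\delta$-predictor for a $\delta$-approximately enforced transition.

1. For all $x,x'\in\mathbb B_r$, we have $|P(x)-P(x')|\ge|x-x'|-C\delta r$.
2. Some matrix $B$ satisfies $\sup_{x\in\mathbb B_r}|P(x)-Bx|\le C\delta r\ln(2d)$.
3. For $d\ge2$, some $(1+\delta)$-Lipschitz map $T$ preserves $\gamma_d$ and satisfies, for every matrix $B$,
$$\sup_{x\in\mathbb B_r}|T(x)-Bx|\ge r\,\big|\sin\big(\tfrac\delta4\ln\lfloor d/2\rfloor\big)\big| .$$

Thus part 2 has the optimal order when $d\ge4$ and $\delta\ln d\le1$.

*Proof sketch.* The mean input under the reweighting at $\theta$ is a nearly odd function of $\theta$, so Fact 3 makes it surjective. Comparing $x$ with a reweighted law of mean $2x$ shows that $q(x,P(x))$ is small at every $x$. Proposition 2 then makes $P$ uniformly almost additive, which gives parts 1 and 2. The spiral gives part 3. ∎

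### 4.6 Testable predictions

The results suggest two experiments with SIGReg embeddings and a non-expansive predictor. With few actions, the ratio of the linear regression error $\nu$ to the predictor's error scale should stay bounded as both decrease. In a well-specified model with small noise, the predictor's free-energy advantage over linear regression should be $O(k+1)$ nats per step, even for wide embeddings. We have not run these experiments, and a finite sample cannot verify the tail hypotheses.

## 5 Conclusion and Future Work

Gaussian embeddings limit how far spectral normalisation can improve the source paper's multi-step guarantee. A predictor that is nearly non-expansive and accurate in the sense of (1) exists only if the latent dynamics are nearly linear. Theorem 1 gives the exact order of this restriction in the accuracy, the latent dimension and the action dimension.

### 5.1 Limitations and open problems

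**Status of the results.**

| Result | Hypotheses | Sharpness |
|---|---|---|
| Theorem 1 | Exact enforcement, error scale (1) | Up to constants, for all $d\ge2$, $k\ge0$, $\delta\le1$ |
| Theorem 2 | Exact enforcement, model (4) | Up to constants |
| Corollary 1 | Exact enforcement, error scale (1), $k\le\nu d$ | Optimal order of $L-1$ |
| Theorem 3 | Approximate enforcement, error scale (1), $k=0$ | The factor $\ln d$ is necessary |

**Mean-square error alone.** Proposition 1 needs only $\mathbb E|Y-P(X)|^2\le\delta^2d$. We do not know whether Theorem 1 holds under that weaker assumption. Our reweighting uses exponentially rare events, so it needs control of the tails of both the error and the embeddings.

**The bound and the realised error.** Corollary 1 gives a lower bound on the factor in a Lipschitz error estimate. It does not assert that actual rollout errors grow exponentially.

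**Constants.** We have not optimised them. As stated, Theorem 1 improves on Proposition 1 when $\delta$ and $k/d$ are below about $10^{-3}$.

**Outlook.** The main open questions are the mean-square version of Theorem 1 and a version of Theorem 3 with actions.

## References

- Anil, C., Lucas, J. and Grosse, R. (2019). Sorting out Lipschitz function approximation. *ICML*.
- Arnez, F. and Gomez-Villa, A. (2026). The SIGReg objective as variational free energy: a theoretical active-inference account of JEPA world models. arXiv:2607.13612.
- Asadi, K., Misra, D. and Littman, M. (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.
- Balestriero, R. and LeCun, Y. (2025). LeJEPA: provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.
- Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47.
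- Bogachev, V. (1998). *Gaussian Measures*. AMS.
- Buchholz, S. and Schölkopf, B. (2024). Robustness of nonlinear representation learning. *ICML*; arXiv:2503.15355.
- Burago, D. and Ivanov, S. (2010). Boundary rigidity and filling volume minimality of metrics close to a flat one. *Ann. of Math.* 171.
- Courtade, T. and Fathi, M. (2020). Stability of the Bakry–Émery theorem on $\mathbb R^n$. *J. Funct. Anal.* 279; arXiv:1807.09845.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- De Philippis, G. and Figalli, A. (2017). Rigidity and stability of Caffarelli's log-concave perturbation theorem. *Nonlinear Anal.* 154; arXiv:1605.09702.
- Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.
- Dupuis, P. and Ellis, R. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.
- Friesecke, G., James, R. and Müller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55.
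- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- John, F. (1961). Rotation and strain. *Comm. Pure Appl. Math.* 14.
- Kalton, N. (2003). A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131.
- Khot, S. and Moshkovitz, D. (2013). NP-hardness of approximately solving linear equations over reals. *SIAM J. Comput.* 42.
- Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Maes, L., Le Lidec, Q., Scieur, D., LeCun, Y. and Balestriero, R. (2026). LeWorldModel: stable end-to-end joint-embedding predictive architecture from pixels. arXiv:2603.19312.
- Matoušková, E. (2002). Almost isometries of balls. *J. Funct. Anal.* 190.
- Miyato, T., Kataoka, T., Koyama, M. and Yoshida, Y. (2018). Spectral normalization for generative adversarial networks. *ICLR*.
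- Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P. and Facciolo, G. (2026). Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.

## Appendix A: Full Proof Development

### A.1 Stage 1: Reweighted transitions

Assume the hypotheses of Proposition 2, so that $\epsilon=4\delta\le1$. Write $b(x,y)=\frac4\delta|y-P(x)|^2$. Condition (1) then reads $\mathbb Ee^{b(X,Y)/\epsilon}\le e^d$.

We first put the Lipschitz condition in bilinear form. Take any two points $(x,y)$ and $(x',y')$, with residuals $R=y-P(x)$ and $R'=y'-P(x')$. Then
$$
\begin{aligned}
|y-y'|^2&\le(1+\delta)|P(x)-P(x')|^2+(1+1/\delta)|R-R'|^2\\
&\le(1+\epsilon)|x-x'|^2+b(x,y)+b(x',y'),
\end{aligned}
$$
because $(1+\delta)^3\le1+4\delta$ and $2(1+1/\delta)\le4/\delta$. Expanding the squares gives
$$2(1+\epsilon)\langle x,x'\rangle-2\langle y,y'\rangle\le q(x,y)+q(x',y'). \tag{5}$$

Let $\mathbb P$ be the law of $(X,Y)$. For $\theta\in\mathbb R^d$, let $w_\theta$ be the density of $\mathcal N(\theta,4I_d)$ with respect to $\mathrm{law}(Y)$. It exists by approximate enforcement. Define $d\mathbb P_\theta=w_\theta(Y)\,d\mathbb P$, with expectation $\mathbb E_\theta$. Then $\mathbb E_\theta Y=\theta$ and $\mathbb E_\theta|Y|^2=|\theta|^2+4d$.

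Since $d\gamma_d/d\,\mathrm{law}(Y)\le e^{\delta d}$, the Gaussian relative-entropy formula gives
$$
\begin{aligned}
\mathrm{KL}(\mathbb P_\theta\|\mathbb P)&\le\tfrac12|\theta|^2+(\tfrac32-\ln2+\delta)d\\
&=\tfrac38\mathbb E_\theta|Y|^2+\tfrac18|\theta|^2-d\ln2+\delta d .
\end{aligned}\tag{6}
$$
Fact 2 with $f=|X|^2/4$ shows that $\mathbb E_\theta|X|^2<\infty$. With $f=b/\epsilon$ it gives
$$\mathbb E_\theta b\le\epsilon\big(\tfrac12|\theta|^2+\tfrac73d\big). \tag{7}$$
We can therefore define
$$m_\theta=\mathbb E_\theta X,\qquad Q_\theta=\mathbb E_\theta\,q(X,Y),\qquad\Delta_\theta=|\theta|^2-(1+\epsilon)|m_\theta|^2 .$$

**Lemma A.1.** Put $S=2\epsilon|\theta|^2+9\epsilon d+4k$. For every $\theta\in\mathbb R^d$,
$$Q_\theta\le\tfrac94S,\qquad\Delta_\theta\le\tfrac{15}4S,\qquad|m_\theta+m_{-\theta}|^2\le3S .$$

*Proof.* Apply Fact 2 to
$$f=\tfrac12|X|^2-\tfrac18|X-m_\theta|^2-n\ln2 .$$
This is the log-density of $\mathcal N(m_\theta,4I_n)$ with respect to $\gamma_n$, so $\mathbb Ee^f\le e^{\delta d}$. Moreover,
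$$\mathbb E_\theta f=\tfrac38\mathbb E_\theta|X|^2+\tfrac18|m_\theta|^2-n\ln2 .$$
Using (6), multiplying by $8$, and noting that $8\ln2<6$, we obtain
$$3\,\mathbb E_\theta\big(|X|^2-|Y|^2\big)\le|\theta|^2-|m_\theta|^2+6k+4\epsilon d .$$
Multiplying by $(1+\epsilon)/3\le2/3$ gives
$$(1+\epsilon)\,\mathbb E_\theta\big(|X|^2-|Y|^2\big)\le\tfrac13\Delta_\theta+\tfrac\epsilon3|\theta|^2+4k+\tfrac83\epsilon d .$$
Adding $\epsilon\,\mathbb E_\theta|Y|^2+\mathbb E_\theta b$ turns the left side into $Q_\theta$. By (7),
$$Q_\theta\le\tfrac13\Delta_\theta+S. \tag{8}$$

Next, average (5) over two independent samples from $\mathbb P_\theta$. This gives $-\Delta_\theta\le Q_\theta$, so (8) implies
$$\Delta_\theta\ge-\tfrac34S. \tag{9}$$
Both (8) and (9) also hold at $-\theta$, with the same $S$.

Finally, average (5) over independent samples from $\mathbb P_\theta$ and $\mathbb P_{-\theta}$. The left side becomes
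$$2(1+\epsilon)\langle m_\theta,m_{-\theta}\rangle+2|\theta|^2=(1+\epsilon)|m_\theta+m_{-\theta}|^2+\Delta_\theta+\Delta_{-\theta},$$
and the right side becomes $Q_\theta+Q_{-\theta}$. By (8),
$$|m_\theta+m_{-\theta}|^2+\tfrac23(\Delta_\theta+\Delta_{-\theta})\le2S .$$
Together with (9), this gives $|m_\theta+m_{-\theta}|^2\le3S$ and $\Delta_\theta\le3S+\frac34S$. Substituting the latter into (8) gives $Q_\theta\le\frac94S$. ∎

### A.2 Stage 2: The upper bound

*Proof of Proposition 2.* Put $\bar y=\sum_ic_iy_i$ and $\bar q=\sum_ic_iq(x_i,y_i)$. Average (5), taking the first point to be $(x_i,y_i)$ with probability $c_i$ and the second to be an independent sample from $\mathbb P_\theta$. The input term vanishes because $\sum_ic_ix_i=0$. By Lemma A.1,
$$-2\langle\bar y,\theta\rangle\le\bar q+5\epsilon|\theta|^2+21\epsilon d+9k .$$
Choosing $\theta=-\bar y/(5\epsilon)$ gives (3). ∎

*Proof of Theorem 1, part 1.* If $\delta>1/4$, the claim follows from $\mathcal L_{\rm lin}\le d$. If $\delta\le1/4$ and $k>d$, it follows from Proposition 1. Assume therefore that $\delta\le1/4$ and $k\le d$.

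Take independent $G,G'\sim\gamma_n$, and set
$$X_j=G\cos(2\pi j/3)+G'\sin(2\pi j/3),\qquad j=1,2,3.$$
These vectors are standard Gaussian, sum to zero, and have cross-covariances $-\frac12I_n$. Given them, draw the $Y_j$ independently, each from the conditional law of $Y$ given $X=X_j$. Put $\bar Y=(Y_1+Y_2+Y_3)/3$.

We have
$$\mathbb E\,q(X,Y)=(1+\epsilon)(d+k)-d+\mathbb Eb\le2\epsilon d+2k .$$
Applying (3) with equal weights and taking expectations gives
$$\mathbb E|\bar Y|^2\le5\epsilon(23\epsilon d+11k).$$

Now let $g(x)=\mathbb E[Y\mid X=x]$. By Fact 1,
$$3\,\mathbb E|\bar Y|^2=\mathbb E|Y|^2+2\,\mathbb E\langle g(X_1),g(X_2)\rangle=\mathbb E|Y-g(X)|^2+\sum_{l\ge0}\big(1+2(-\tfrac12)^l\big)\|g_l\|^2 .$$
The coefficient is zero at $l=1$ and at least $3/4$ at every other $l$. Also,
$$\mathcal L_{\rm lin}=\mathbb E|Y-g(X)|^2+\sum_{l\ne1}\|g_l\|^2 .$$
Hence
$$\mathcal L_{\rm lin}\le4\,\mathbb E|\bar Y|^2\le460\epsilon^2d+220\epsilon k=7360\,\delta^2d+880\,\delta k .\qquad∎$$

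### A.3 Stage 3: The matching examples

*Proof of Theorem 1, part 2.* Both examples act on independent blocks of coordinates. For such maps $B_*$ is block diagonal, so the linear prediction errors of the blocks add.

**The spiral.** On $\mathbb C=\mathbb R^2$, define $s(z)=z\,e^{i\delta\ln|z|}$ and $s(0)=0$. This map rotates each centred circle, so it preserves $\gamma_2$. In polar orthonormal frames its Jacobian is $\left(\begin{smallmatrix}1&0\\\delta&1\end{smallmatrix}\right)$. It is continuous at the origin, so it is $(1+\delta)$-Lipschitz.

Since $s$ commutes with rotations, its best linear approximation is multiplication by a complex number $\alpha$. The variable $|z|^2/2$ is standard exponential, so
$$\alpha=\tfrac12\mathbb E[s(z)\bar z]=2^{i\delta/2}\,\Gamma(2+i\delta/2).$$
Euler's product gives
$$|\alpha|^{-2}=\prod_{j\ge2}\Big(1+\frac{\delta^2}{4j^2}\Big)\ge1+\frac{\delta^2}{16}.$$
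The error of this block is therefore $2(1-|\alpha|^2)\ge2\delta^2/17$.

Apply $s$ to $\lfloor d/2\rfloor\ge d/3$ pairs of latent coordinates. Keep any remaining latent coordinate unchanged, and ignore the actions. The resulting map has
$$\mathcal L_{\rm lin}\ge\delta^2d/26. \tag{10}$$
In particular $\delta\le6\nu$, as claimed after Corollary 1.

**The folded action.** Take independent standard normal variables $z,a$. Put $W=z+\sqrt\delta\,|a|$, with distribution function $F$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\tau=\Phi^{-1}\circ F$. Then $\tau(W)$ is standard normal.

The function $J=\varphi\circ\Phi^{-1}$ is concave, because $J''=-1/J$. Jensen's inequality gives
$$F'(w)=\mathbb E\,J\big(\Phi(w-\sqrt\delta|a|)\big)\le J(F(w)).$$
Thus $0\le\tau'=F'/J(F)\le1$, and $(z,a)\mapsto\tau(W)$ is $\sqrt{1+\delta}$-Lipschitz.

By symmetry, $\mathbb E[a\,\tau(W)]=0$. By Cauchy–Schwarz, the error of this block is
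$$1-\big(\mathbb E[z\,\tau(W)]\big)^2\ge1-\mathbb E\big[\mathbb E(z\mid W)^2\big]=\delta\,\mathbb E\operatorname{Var}(|a|\mid W).$$

The differential entropy of $|a|$ is $h(|a|)=\frac12\ln(\pi e/2)$. The Gaussian channel bound gives $I(|a|;W)\le\frac12\ln(1+\delta)\le\frac12\ln2$. The entropy bound on estimation error (Cover and Thomas, 2006, §8.6) now gives
$$\mathbb E\operatorname{Var}(|a|\mid W)\ge\frac{e^{2h(|a|)-2I(|a|;W)}}{2\pi e}\ge\frac18 .$$
Use this block on $k_d$ state–action pairs, keep the other latent coordinates unchanged, and ignore any other actions. The resulting map has
$$\mathcal L_{\rm lin}\ge\delta k_d/8. \tag{11}$$

The larger of the bounds (10) and (11) is at least $(\delta^2d+\delta k_d)/34$. ∎

### A.4 Stage 4: Uniform rigidity

*Proof of Theorem 3.* Here $k=0$ and $\epsilon\le1/100$.

**The map $\theta\mapsto m_\theta$ is onto.** We have $w_\theta(y)=w_0(y)e^{\langle\theta,y\rangle/4-|\theta|^2/8}$. For $\theta$ in a cube, $e^{\langle\theta,y\rangle/4}$ is at most the sum of its values at the vertices. Since $\mathbb E_\theta|X|<\infty$ at each vertex, dominated convergence shows that $m_\theta$ is continuous in $\theta$.

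Fix $v\in\mathbb R^d$, and take $\ell>\max(2|v|,\sqrt{5d})$. On the sphere $|\theta|=\ell$ we have $S\le\ell^2/25$. Lemma A.1 gives
$$|m_\theta|^2\ge0.85\,\ell^2/1.01\ge(0.9\ell)^2,\qquad|m_\theta+m_{-\theta}|\le0.4\ell .$$
On this sphere, the odd map $(m_\theta-m_{-\theta})/2$ thus has norm at least $0.7\ell$. It differs from $m_\theta-v$ by at most $0.2\ell+|v|<0.7\ell$. By Fact 3, $m_\theta=v$ for some $\theta$.

**A pointwise bound on $q$.** Fix $x\in\mathbb B_r$, write $q_x=q(x,P(x))$, and choose $\theta$ with $m_\theta=2x$. Then
$$|\theta|^2=4(1+\epsilon)|x|^2+\Delta_\theta\le4.04r^2+0.075|\theta|^2+0.34d .$$
It follows that $|\theta|^2\le5r^2$ and $S\le19\epsilon r^2$.

Average (5) between the point $(x,P(x))$ and a sample from $\mathbb P_\theta$:
$$4(1+\epsilon)|x|^2-2\langle P(x),\theta\rangle\le q_x+Q_\theta .$$
Since $2\langle P(x),\theta\rangle\le2|P(x)|^2+\frac12|\theta|^2$, the left side is at least $2q_x-\frac12\Delta_\theta$. Hence
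$$q_x\le Q_\theta+\tfrac12\Delta_\theta\le\tfrac{33}8S\le79\epsilon r^2. \tag{12}$$

Put $\kappa=23\epsilon$. For $x_i\in\mathbb B_r$ and $c_i\ge0$ with $\sum_ic_ix_i=0$, inequalities (3) and (12) give
$$\Big|\sum_ic_iP(x_i)\Big|\le\kappa r\sum_ic_i. \tag{13}$$

**Part 1.** Write $x-x'=tu$ with $|u|=r$ and $0\le t\le2$. By (13),
$$|P(x)+P(-x')+tP(-u)|\le4\kappa r,\qquad|P(x')+P(-x')|\le2\kappa r .$$
By (12), $|P(-u)|^2\ge(1-78\epsilon)r^2$, so $|P(-u)|\ge(1-78\epsilon)r$. Therefore
$$|P(x)-P(x')|\ge t(1-78\epsilon)r-6\kappa r\ge|x-x'|-294\epsilon r .$$

**Part 2.** For $|u|=r$ and $t\in\mathbb R$, define $\Omega(tu)=\frac t2\big(P(u)-P(-u)\big)$. This is a well-defined continuous map on $\mathbb R^d$, and $\Omega(tx)=t\,\Omega(x)$ for all real $t$. For $0\le t\le1$,
$$P(tu)-\Omega(tu)=\big[P(tu)+tP(-u)\big]-\tfrac t2\big[P(u)+P(-u)\big].$$
By (13), $|P-\Omega|\le3\kappa r$ on $\mathbb B_r$.

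Suppose $x_1+x_2+x_3=0$, and write $x_i=t_iu_i$ with $|u_i|=r$ and $t_i\ge0$. Applying (13) to the $u_i$ and to the $-u_i$, with weights $t_i$, gives $|\sum_i\Omega(x_i)|\le\kappa\sum_i|x_i|$. Consequently, for all $x,x'$,
$$|\Omega(x)+\Omega(x')-\Omega(x+x')|\le2\kappa(|x|+|x'|). \tag{14}$$

It remains to approximate $\Omega$ by a matrix, for which we adapt Kalton's argument. Let $\mathcal K\subset\mathbb R^{d^2+1}$ be the convex hull of the compact set
$$\{(yx^\top,\langle\Omega(x),y\rangle):|x|=|y|=1\}.$$
The function $M\mapsto\max\{t:(M,t)\in\mathcal K\}$ is concave and finite near $M=0$. Let $\lambda$ be its value at zero and $B$ a supergradient there. Then $\langle\Omega(x),y\rangle\le\lambda+\langle Bx,y\rangle$ for all unit $x,y$. It follows that $|\Omega(x)-Bx|\le\lambda|x|$ for all $x$.

By Carathéodory's theorem, $(0,\lambda)$ is a convex combination of $N\le d^2+2$ generators. Absorb the square root of each weight into both of its vectors. This gives $x_i,y_i$ with
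$$\sum_i|x_i|^2=\sum_i|y_i|^2=1,\qquad\sum_iy_ix_i^\top=0,\qquad\lambda=\sum_i\langle\Omega(x_i),y_i\rangle .$$
Take independent standard normal $\xi_i$, and put $U=\sum_i\xi_ix_i$ and $V=\sum_i\xi_iy_i$. These jointly Gaussian vectors are uncorrelated and hence independent. Since $\mathbb E|V|^2=1$,
$$\lambda=\mathbb E\Big\langle\sum_i\Omega(\xi_ix_i)-\Omega(U),V\Big\rangle\le\Big\|\sum_i\Omega(\xi_ix_i)-\Omega(U)\Big\|_{L^2}.$$

Sum the vectors $\xi_ix_i$ along a binary tree of depth $\lceil\log_2N\rceil$, padding with zeros. The last difference telescopes into errors of the form (14), one for each merge. Errors at the same level are independent, because they involve disjoint sets of the $\xi_i$. They are centred because $\Omega$ is odd. By (14), their second moments sum to at most $8\kappa^2\sum_i|x_i|^2=8\kappa^2$. The triangle inequality over the levels gives
$$\lambda\le\sqrt8\,\kappa\,\lceil\log_2(d^2+2)\rceil .$$
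Thus $|P(x)-Bx|\le(3\kappa+\lambda)r\le C\delta r\ln(2d)$ on $\mathbb B_r$.

**Part 3.** Let $T$ be the spiral map of Appendix A.3, and put $p=\lfloor d/2\rfloor$. Suppose $|T(x)-Bx|\le\eta r$ on $\mathbb B_r$. Restrict both maps to $\mathbb C^p$ and project their values onto it.

The map $T$ commutes with independent rotations of the $p$ coordinates. Averaging the conjugates of $B$ over these rotations preserves the error bound and produces a complex diagonal matrix $\operatorname{diag}(\alpha_1,\dots,\alpha_p)$.

Testing at $(r/\sqrt p)(1,\dots,1)$ gives an index $j$ with $|\alpha_j-(r/\sqrt p)^{i\delta}|\le\eta$. Testing at $r$ times the $j$-th coordinate vector gives $|\alpha_j-r^{i\delta}|\le\eta$. Hence
$$2\eta\ge|1-p^{i\delta/2}|=2\big|\sin(\tfrac\delta4\ln p)\big| .\qquad∎$$
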